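# NONSTATIONARY MULTISPLITTINGS WITH LOCALLY SUPPORTED WEIGHTING MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study synchronous multisplittings of symmetric positive semidefinite matrices in which each of $p$ processors performs between $1$ and $s$ local iterations per step. The splittings may change at every local iteration. They are assumed to respect a given sparsity graph and to be uniformly bounded and uniformly $P$-regular, as Gauss–Seidel sweeps in arbitrary orders are on graphs of bounded degree. We prove convergence for every consistent system when the diagonal weights vary slowly along the graph. Such weights can be constructed without knowing the matrix entries, with overlap $O(\sqrt s\log(2ps))$. This bound does not depend on the order or the condition number of the matrix. For two processors, the order $\sqrt s\log s$ is optimal over this class of splittings. For three processors, order $\sqrt s$ is necessary in the worst case even for Gauss–Seidel sweeps. The convergence theorem extends to two-stage methods.

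**Key words.** multisplitting, weighting matrices, overlap, positive semidefinite matrices, nonstationary methods, two-stage methods, restricted additive Schwarz

**AMS subject classifications.** 65F10, 65N55

## 1. Introduction

A multisplitting method [12] for $Ax=b$ lets $p$ processors improve the current approximation independently. Their results are then combined using nonnegative diagonal matrices $E_\ell$ whose sum is $I$. Work is saved when most diagonal entries of each $E_\ell$ vanish. For $M$-matrices there is a convergence theory that allows such weights; see, e.g., [2], [8], [12].

For a symmetric positive definite (s.p.d.) matrix, the natural splittings $A=M-N$ are the $P$-regular ones, those with $M^T+N$ positive definite. The classical theorem [12] and its nonstationary version [5] require

$$E_\ell=\theta_\ell I,\qquad \ell=1,\dots,p, \tag{1.1}$$

so that every processor must compute every unknown. Migallón, Penadés, and Szyld [11] removed (1.1) by requiring sufficiently many local iterations. Their condition makes each processor reduce the error of the whole system by a prescribed factor. The required number of iterations therefore depends on the spectrum and is not known in advance.

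Other results use splittings of special structure [4], [17], or optimization during the iteration [16]. For exact local solves on overlapping sets, as in restricted additive Schwarz [3], Shin, Zavala, and Anitescu [14] prove convergence when the overlap exceeds a bound that depends on the extreme eigenvalues. Strehlow, Ma, and Scheichl [15] obtain convergence by adding a spectral coarse space. Without further assumptions, restricted additive Schwarz can diverge for s.p.d. matrices; see, e.g., [10].

We ask whether weights with small supports can be fixed in advance so that the classical theorem remains true, with no spectral condition on $A$ and no minimum number of local iterations. We consider the following method, in which $R_\Omega$ restricts a vector to the index set $\Omega$.

**Algorithm 1.1 (nonstationary multisplitting).** *Let $x_0$ be given. For $k=1,2,\dots$, carry out the following steps.*

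1. *Each processor $\ell$ chooses a number $s(\ell,k)\ge1$ and a set $\Omega=\Omega_\ell$ containing the support of $E_\ell$. It sets $y_{\ell,0}=x_{k-1}$.*
2. *For $j=1,\dots,s(\ell,k)$, it chooses a splitting $A=M-N$ and computes*
$$y_{\ell,j}=y_{\ell,j-1}+R_\Omega^T(R_\Omega MR_\Omega^T)^{-1}R_\Omega(b-Ay_{\ell,j-1}).$$
3. *The new iterate is $x_k=\sum_\ell E_\ell\,y_{\ell,s(\ell,k)}$.*

If $\Omega_\ell=\{1,\dots,n\}$ and each processor keeps one splitting, this is Algorithm 1.1 of [11]. If $\Omega_\ell$ is the support of $E_\ell$, each processor works only on its own subproblem.

In section 2 we answer the question affirmatively for sparse, uniformly bounded, uniformly $P$-regular splittings with $s(\ell,k)\le s$. Condition (1.1) can be replaced by the requirement that the weights vary slowly over graph distances of order $\sqrt s$. Overlap $O(\sqrt s\log(2ps))$ then suffices. Section 3 treats two-stage methods. Section 4 shows that the order $\sqrt s\log s$ is optimal for two processors. It also shows that, at fixed overlap, too many local Gauss–Seidel sweeps can cause divergence whatever the weights. Thus, for local subproblems, our guarantee rests on an upper bound for the number of local iterations, where [11] has a lower bound.

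The proofs use exponential conjugation as in Combes and Thomas [6], the IMS localization formula [7], and Sakai's idea [13] of estimating a sum of increments by shortening it from its ends. Overlap proportional to a diffusion length, up to a logarithm, is familiar from domain splitting for parabolic equations [1].

## 2. Convergence with slowly varying weighting matrices

All matrices are real unless stated otherwise. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|x\|_A=(x^TAx)^{1/2}$, and $\preceq$ for the semidefinite order. We also put $\|Y\|_+=\max(\|Y\|_1,\|Y\|_\infty)$, so that $\|Y\|\le\|Y\|_+$.

Fix a graph $\mathcal G$ on $\{1,\dots,n\}$. A matrix *follows* $\mathcal G$ if its nonzero off-diagonal entries lie on edges of $\mathcal G$.

**Definition 2.1.** *Let $\Lambda\ge1$. A splitting $A=M-N$ of a symmetric positive semidefinite matrix is $\Lambda$-admissible if $A$ and $M$ follow $\mathcal G$ and*

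$$M^T+N\succeq I,\qquad \|A\|_+,\ \|M\|_+,\ \|N\|_+\le\Lambda .$$

Any finite family of $P$-regular splittings that follow $\mathcal G$ becomes admissible, for some $\Lambda$, after multiplication by a positive scalar. Admissibility passes to principal submatrices. Since $M+M^T\succeq I$, the local systems in Algorithm 1.1 are nonsingular.

**Definition 2.2.** *The weights $E_\ell=\operatorname{diag}(E_\ell(i))$ are $\alpha$-smooth if there are matrices $X_\ell=\operatorname{diag}(\chi_\ell(i))$, with $\chi_\ell(i)>0$ and $\sum_\ell X_\ell^2=I$, such that*

$$|\log\chi_\ell(i)-\log\chi_\ell(j)|\le\alpha\quad\text{for every $\ell$ and every edge }\{i,j\}, \tag{2.1}$$

$$\sum_\ell\frac{(E_\ell(i)-\chi_\ell(i)^2)^2}{\chi_\ell(i)^2}\le\alpha^2\quad\text{for every }i. \tag{2.2}$$

Positive scalar weights are $0$-smooth. Condition (2.2) allows small weights to be replaced by zeros. Throughout this section we assume

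$$\alpha\Lambda\sqrt s\le\tfrac1{100}, \tag{2.3}$$

and we put $\beta=\alpha\sqrt\Lambda$ and $\langle y\rangle=\|y\|_A+\beta\|y\|$.

We need the following factorization theorem [9, Chap. 12]. A monic Hermitian quadratic matrix polynomial that is positive semidefinite for every real $t$ can be written as $(P+tQ)^*(P+tQ)$, with complex square matrices $P$ and $Q$.

**Lemma 2.3.** *Let $A\succeq0$ follow $\mathcal G$, with $\|A\|_+\le\Lambda$. Let $X$ be a positive diagonal matrix whose entries satisfy (2.1). Then $XAX^{-1}=A+K$, where*

$$K=L-L^T+F,\qquad \|Ly\|\le\beta\|y\|_A\ \text{ for all }y,\qquad \|F\|\le\beta^2 .$$

*In particular, $|x^TXAX^{-1}y|\le\langle x\rangle\langle y\rangle$.*

*Proof.* The case $\alpha=0$ is trivial. Write $X=e^\Phi$ with $\Phi=\operatorname{diag}(\phi_i)$, and let $D=(a_{ij}(\phi_i-\phi_j))$. Since $|e^\tau-1-\tau|\le\tau^2$ for $|\tau|\le1$, we have $K=D+F$ with $\|F\|_+\le\beta^2$.

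For real $t$, the matrix $e^{\mathrm it\Phi}Ae^{-\mathrm it\Phi}$ is positive semidefinite. It differs from $A+\mathrm itD$ by at most $t^2\beta^2/2$ in norm. Hence

$$A+\mathrm itD+\tfrac12t^2\beta^2I\succeq0\quad\text{for all real }t.$$

Factoring this polynomial gives $P^*P=A$, $Q^*Q=\beta^2I/2$, and $\mathrm iD=Q^*P+P^*Q$. Let $L$ be the entrywise imaginary part of $Q^*P$. Then $D=L-L^T$, and $\|Ly\|\le\|Q^*Py\|\le\beta\|y\|_A$ for real $y$. The last assertion follows by expanding $\langle x\rangle\langle y\rangle$. □

The next lemma says that a local iteration still decreases the energy when it is viewed through a slowly varying weight.

**Lemma 2.4.** *Let $A=M_j-N_j$, $j=1,\dots,m$, be $\Lambda$-admissible, with $1\le m\le s$, and let $X$ be as in Lemma 2.3. For any vector $r$, let $u_0=0$ and $M_j(u_j-u_{j-1})=r-Au_{j-1}$. Put*

$$f=Xr,\qquad v=Xu_m,\qquad w_j=X(u_j-u_{j-1}),\qquad \sigma^2=\sum_j\|w_j\|^2 .$$

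*Then*

$$\|v\|\le\sqrt s\,\sigma,\qquad \|v\|_A\le2.1\sqrt\Lambda\,\sigma,\qquad \|f\|\le1.02\Lambda\sigma, \tag{2.4}$$

$$2f^Tv-\|v\|_A^2\ge0.8\,\sigma^2, \tag{2.5}$$

$$y^Tf\le\big(1.02\Lambda m^{-1/2}\|y\|+2.11\sqrt\Lambda\,\langle y\rangle\big)\sigma\quad\text{for all }y. \tag{2.6}$$

*Proof.* Write $Y'=XYX^{-1}$. By (2.1) and (2.3),

$$\|M_j'\|,\ \|N_j'\|\le1.02\Lambda,\qquad \|M_j'-M_j\|\le0.0102 .$$

For an interval $J$ of indices, let $w_J=\sum_{j\in J}w_j$. The recurrence becomes

$$f=M_j'w_j+A'w_{[1,j-1]}=N_j'w_j+A'w_{[1,j]}. \tag{2.7}$$

Taking $j=1$ gives the bound on $\|f\|$, and the bound on $\|v\|$ is the Cauchy–Schwarz inequality. Subtracting two instances of (2.7) gives

$$A'w_{[c,d]}=M_c'w_c-N_d'w_d. \tag{2.8}$$

Let $a=\max_J\|w_J\|_A$ and $\eta=\sigma/(100\sqrt\Lambda)$. By (2.3), $\beta\sum_j\|w_j\|\le\eta$. Suppose that each row and each column of a set $\mathcal S\subseteq\{1,\dots,m\}^2$ is a union of at most two intervals. Then

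$$\Big|\sum_{(j,i)\in\mathcal S}w_j^TKw_i\Big|\le4a\eta+\eta^2. \tag{2.9}$$

To see this, use Lemma 2.3. Sum first over $i$ in the terms containing $L$, and first over $j$ in those containing $L^T$. Each of the two sums is at most $2a\eta$ in modulus, and the terms containing $F$ contribute at most $\eta^2$.

We now bound $a$ independently of $m$. Let $J=[c,d]$ attain the maximum. For $j\in J$, put $j^*=c+d-j$, and let $J_j$ be the interval with endpoints $j$ and $j^*$. If $h$ is the sum of the vectors $w_i$ at the one or two endpoints of $J_j$, then

$$\|w_{J_j}\|_A^2-\|w_{J_j}-h\|_A^2\le2h^TAw_{J_j}.$$

Removing endpoints repeatedly gives $a^2\le2\sum_{j\in J}w_j^TAw_{J_j}$. Substitute $A=A'-K$. Apply (2.8) to the first part, and (2.9) with $\mathcal S=\{(j,i):j\in J,\ i\in J_j\}$ to the second. This yields

$$a^2\le2.04\Lambda\sum_{j\in J}\|w_j\|\big(\|w_j\|+\|w_{j^*}\|\big)+8a\eta+2\eta^2\le4.08\Lambda\sigma^2+8a\eta+2\eta^2 .$$

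Since $\eta\le0.01\sqrt\Lambda\,\sigma$, it follows that $a\le2.1\sqrt\Lambda\,\sigma$. This completes (2.4). It also gives $a\eta\le0.021\sigma^2$, while $\eta^2\le10^{-4}\sigma^2$.

Next, multiply the first equality of (2.7) by $2w_j^T$ and sum over $j$. We obtain

$$2f^Tv-\|v\|_A^2=\sum_jw_j^T(2M_j'-A)w_j+2\sum_{i<j}w_j^TKw_i .$$

By admissibility and (2.9), the right side is at least $(1-0.0204-0.168-0.0002)\sigma^2$. This proves (2.5).

Finally, choose $j$ with $\|w_j\|\le\sigma/\sqrt m$. Then (2.6) follows from (2.7), Lemma 2.3, and $\langle w_{[1,j-1]}\rangle\le a+\eta\le2.11\sqrt\Lambda\,\sigma$. □

We now combine the processors.

**Lemma 2.5.** *Let the weights be $\alpha$-smooth. Perform one step of Algorithm 1.1, with $\Lambda$-admissible splittings and between $m\ge1$ and $s$ local iterations in each processor. Let $r$ be the initial residual, which need not lie in the range of $A$, and let $u$ be the total correction. Then $\Psi=2r^Tu-\|u\|_A^2$ satisfies*

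$$\Psi\ge\frac1{10\Lambda}\,r^T\Big(A+\frac\Lambda mI\Big)^{-1}r,\qquad \|u\|^2\le2s\Psi. \tag{2.10}$$

*Proof.* Let $u_\ell$ be the correction of processor $\ell$, so that $u=\sum_\ell E_\ell u_\ell$. Apply Lemma 2.4 to the principal submatrices on $\Omega_\ell$, with the restriction of $X_\ell$ as weight. Extend the resulting vectors $f_\ell$ and $v_\ell=X_\ell u_\ell$ by zero. Put

$$\sigma^2=\sum_\ell\sigma_\ell^2,\qquad \nu^2=\sum_\ell\|v_\ell\|_A^2,\qquad \eta=\frac\sigma{100\sqrt\Lambda},\qquad \hat u=\sum_\ell X_\ell v_\ell .$$

By (2.4), $\nu\le2.1\sqrt\Lambda\,\sigma$. The Cauchy–Schwarz inequality in each coordinate, with (2.2) and (2.4), gives

$$\|\hat u\|\le\sqrt s\,\sigma,\qquad \|u-\hat u\|\le\alpha\sqrt s\,\sigma,\qquad \|u-\hat u\|_A\le\eta. \tag{2.11}$$

Since $E_\ell$ vanishes outside $\Omega_\ell$, (2.2) also gives

$$\sum_{\ell:\,i\notin\Omega_\ell}\chi_\ell(i)^2\le\alpha^2. \tag{2.12}$$

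Hence $(1-\alpha^2)\|r\|^2\le\sum_\ell\|f_\ell\|^2$, and so $\|r\|\le1.03\Lambda\sigma$.

On an edge $\{i,j\}$ we have

$$0\le1-\sum_\ell\chi_\ell(i)\chi_\ell(j)=\tfrac12\sum_\ell(\chi_\ell(i)-\chi_\ell(j))^2\le\tfrac12(e^\alpha-1)^2\le\alpha^2 .$$

Therefore $\sum_\ell\|X_\ell y\|_A^2\le\|y\|_A^2+\beta^2\|y\|^2$ for all $y$, and

$$\Big(\sum_\ell\langle X_\ell y\rangle^2\Big)^{1/2}\le\|y\|_A+2\beta\|y\|. \tag{2.13}$$

Lemma 2.3 and (2.13) now give

$$\|\hat u\|_A^2=\sum_\ell v_\ell^T(X_\ell AX_\ell^{-1})X_\ell\hat u\le(\nu+\eta)(\|\hat u\|_A+2\eta).$$

This forces $\|\hat u\|_A\le\nu+3\eta$. Consequently $\|u\|_A^2\le(\nu+4\eta)^2\le\nu^2+0.17\sigma^2$. Moreover, $r^T\hat u=\sum_\ell f_\ell^Tv_\ell$ and $2|r^T(u-\hat u)|\le0.021\sigma^2$. Summing (2.5) over $\ell$, we find

$$\Psi\ge(0.8-0.17-0.021)\sigma^2\ge0.6\,\sigma^2. \tag{2.14}$$

Together with (2.11), this proves the second inequality in (2.10).

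For the first, take any $y$, and let $y_\ell$ equal $X_\ell y$ on $\Omega_\ell$ and zero elsewhere. By (2.12) and (2.13),

$$\Big(\sum_\ell\langle y_\ell\rangle^2\Big)^{1/2}\le\|y\|_A+3\beta\|y\|,\qquad \Big|y^Tr-\sum_\ell y_\ell^Tf_\ell\Big|\le\alpha^2\|y\|\,\|r\| .$$

Sum (2.6) over $\ell$ and use $\alpha\le0.01m^{-1/2}$. The result is

$$y^Tr\le\big(2.11\sqrt\Lambda\,\|y\|_A+1.1\Lambda m^{-1/2}\|y\|\big)\sigma\le\sqrt{6\Lambda}\,\sigma\Big(\|y\|_A^2+\frac\Lambda m\|y\|^2\Big)^{1/2}.$$

The choice $y=(A+\frac\Lambda mI)^{-1}r$ gives $r^T(A+\frac\Lambda mI)^{-1}r\le6\Lambda\sigma^2$. Now apply (2.14). □

**Theorem 2.6.** *Let $A\ne0$ be symmetric positive semidefinite, with smallest positive eigenvalue $\lambda$, and let $Ax_\star=b$. In Algorithm 1.1, let all splittings be $\Lambda$-admissible, let $1\le s(\ell,k)\le s$, and let the weights be $\alpha$-smooth with $\alpha\le1/(100\Lambda\sqrt s)$. Then $x_k$ converges to a solution for every $x_0$. With $e_k=x_k-x_\star$ and $s_k=\min_\ell s(\ell,k)$,*

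$$\|e_k\|_A^2\le\Big(1-\frac1{10\Lambda}\,\frac{s_k\lambda}{\Lambda+s_k\lambda}\Big)\|e_{k-1}\|_A^2. \tag{2.15}$$

*Proof.* Apply Lemma 2.5 with $r=-Ae_{k-1}$ and $m=s_k$. Then $\Psi=\|e_{k-1}\|_A^2-\|e_k\|_A^2$, and (2.15) follows from (2.10) by diagonalizing $A$. Thus $\|e_k\|_A$ decays geometrically. By (2.10), $\|x_k-x_{k-1}\|\le\sqrt{2s}\,\|e_{k-1}\|_A$. Hence $x_k$ has a limit, and the residual at that limit is zero. □

For scalar weights we may take $\alpha=0$, so $s$ is arbitrary and the classical theorem is recovered. The bound (2.15) also shows that local iterations are not wasted. While $s_k\lambda\le\Lambda$, the guaranteed decrease is proportional to $s_k\lambda$. This is the order achieved by $s_k$ Richardson iterations on the whole system.

We now construct smooth weights with small supports. Let $\mathcal G$ be connected, with distance $d$, and partition its vertices into nonempty *cores* $V_1,\dots,V_p$. Weights have *overlap* $\delta$ if $E_\ell(i)=0$ whenever $d(i,V_\ell)>\delta$. With $\alpha=1/(100\Lambda\sqrt s)$, define

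$$E_\ell(i)=\frac{e^{-\alpha d(i,V_\ell)}}{\sum_{q:\,d(i,V_q)\le\delta}e^{-\alpha d(i,V_q)}}\quad\text{if }d(i,V_\ell)\le\delta,\qquad E_\ell(i)=0\quad\text{otherwise}. \tag{2.16}$$

**Corollary 2.7.** *If*

$$\delta\ge100\Lambda\sqrt s\,\log(10^4\Lambda^2ps),$$

*then the weights (2.16) are $\alpha$-smooth. With these weights, the conclusions of Theorem 2.6 hold for every consistent semidefinite system, all $\Lambda$-admissible splittings, and all counts $1\le s(\ell,k)\le s$.*

*If every ball of radius $\rho$ in $\mathcal G$ has at most $\gamma(1+\rho)^D$ vertices, then $\delta\ge C\Lambda\sqrt s\log(2\Lambda s)$ suffices for every $p$, where $C$ depends only on $\gamma$ and $D$.*

*Proof.* Put $\omega_\ell(i)=e^{-\alpha d(i,V_\ell)}$ and $\chi_\ell^2=\omega_\ell/\sum_q\omega_q$. Across an edge, the numerator and the denominator each change by a factor of at most $e^\alpha$. This gives (2.1).

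Fix $i$. Let $a$ be the sum of $\omega_q(i)$ over the cores within distance $\delta$ of $i$, and let $a'$ be the sum over the other cores. The left side of (2.2) equals $a'/a$. We have $a\ge1$, and $a'\le pe^{-\alpha\delta}\le\alpha^2$.

Under the growth assumption, the cores being disjoint,

$$a'\le\sum_{\rho>\delta}\gamma(1+\rho)^De^{-\alpha\rho}\le C'\alpha^{-D-1}e^{-\alpha\delta/2}.$$

This is at most $\alpha^2$ for the stated $\delta$. □

As an example, let $A\succeq0$ have positive diagonal and follow a graph of maximum degree $\Delta$. Gauss–Seidel sweeps and diagonal weights are compatible with symmetric diagonal scaling, so we may assume that $A$ has unit diagonal. Then $|a_{ij}|\le1$, and every Gauss–Seidel ordering gives $M^T+N=I$. Corollary 2.7 therefore applies with $\Lambda=\Delta+1$. One set of weights serves all such matrices, even if each processor changes its ordering at every sweep. We have not tried to optimize the numerical constants, which are large.

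Lemma 2.5 also gives a two-level estimate for s.p.d. $A$. Suppose that a subspace $\mathcal V$ contains, for each $e$, a vector $v$ with

$$\|e-v\|_A^2+\frac\Lambda m\|e-v\|^2\le C_0\|e\|_A^2 .$$

After an exact correction from $\mathcal V$, the error $e$ and the residual $r$ satisfy $\|e\|_A^2=-r^T(e-v)$. The Cauchy–Schwarz inequality gives $\|e\|_A^2\le C_0\,r^T(A+\frac\Lambda mI)^{-1}r$. A subsequent step as in Lemma 2.5 therefore multiplies $\|e\|_A^2$ by at most $1-1/(10\Lambda C_0)$.

## 3. Two-stage multisplittings

Let $A=M-N$ be an outer splitting. In the two-stage method, $x_k$ is obtained by applying one step of Algorithm 1.1 to the system $My=Nx_{k-1}+b$, starting from $x_{k-1}$. Theorem 3.4 of [11] treats arbitrary weights when the inner counts are large enough and do not depend on $k$. With smooth weights, both of these requirements can be replaced by an upper bound on the counts.

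**Theorem 3.1.** *Let $A\ne0$ and $N$ be symmetric positive semidefinite, and let $Ax=b$ be consistent. Let all inner splittings of $M=A+N$ be $\Lambda$-admissible, and let $1\le s(\ell,k)\le s$. If the weights are $\alpha$-smooth with $\alpha\le1/(100\Lambda\sqrt s)$, then the two-stage method converges to a solution for every $x_0$. In the notation of Theorem 2.6,*

$$\|e_k\|_A^2\le\Big(1-\frac\lambda{20\Lambda^2}\Big)\|e_{k-1}\|_A^2 .$$

*Proof.* The initial residual of the inner system is $r=b-Ax_{k-1}$. Put $u=x_k-x_{k-1}$, and apply Lemma 2.5 to $M$ with $m=1$. Since $A\preceq M\preceq\Lambda I$,

$$\|e_{k-1}\|_A^2-\|e_k\|_A^2\ge2r^Tu-\|u\|_M^2\ge\frac{\|r\|^2}{20\Lambda^2}\ge\frac\lambda{20\Lambda^2}\|e_{k-1}\|_A^2 .$$

The same lemma gives $\|u\|^2\le2s\|e_{k-1}\|_A^2$. Convergence follows as in Theorem 2.6. □

In particular, the weights of Corollary 2.7 can be used here.

## 4. The overlap that is necessary

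The results of this section hold for all nonnegative diagonal weights that sum to $I$ and have the stated overlap. No smoothness is assumed. The letter $C$ denotes absolute constants, and $Y\asymp Y'$ means $C^{-1}Y'\preceq Y\preceq CY'$.

A *ladder* consists of two parallel paths, called rails, whose corresponding vertices are joined by rungs. We take its left and right halves as the two cores.

**Theorem 4.1.** *There are absolute constants $c>0$ and $s_0$ with the following property. Let $s\ge s_0$, and take a ladder with at least $s$ rungs in each half. Let $E_1,E_2$ have overlap $\delta\le c\sqrt s\log s$. Let each $\Omega_\ell$ be a fixed set containing all vertices within distance $\delta+\sqrt s$ of $V_\ell$, for instance the whole ladder.*

*Then there are an s.p.d. matrix $A$, $4$-admissible splittings, and counts $s(\ell,k)\le s$, all independent of $k$, for which the iteration matrix of Algorithm 1.1 has spectral radius greater than one.*

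*Proof.* Let $t=\lfloor s/3\rfloor$ and $h=\lfloor\kappa\sqrt t\rfloor$. The absolute constant $\kappa\in(0,1/3)$ is fixed in Step 3, and no constant $C$ below depends on it.

*Step 1: a place where the weight drops quickly.* A *string* is a path of $2h$ consecutive vertices on one rail. Two strings are *linked* if they lie on different rails and one is shifted by $h$ positions from the other. For a string $S$, let $\Delta_S$ be one eighth of its graph Laplacian, let $\Theta_S$ be the restriction of $E_1$ to $S$, and let $z_S$ be the positive constant unit vector on $S$. Define

$$g(S)=z_S^T(\Delta_S+t^{-1}I+\Theta_S)^{-1}z_S .$$

Then $g(S)\le1$ if $\Theta_S=I$, and $g(S)=t$ if $\Theta_S=0$.

A chain with at most $2\delta/h+3$ links joins a string of the first kind to one of the second kind. The chain stays within distance $\delta+3h\le\delta+\sqrt s$ of both cores. Along some link, $g$ grows by a factor of at least $t^{1/(2\delta/h+3)}$. Given $\kappa$, we can choose $c$ small and $s_0$ large so that this factor is at least $\kappa^{-4}$. We obtain linked strings $S_1,S_2\subseteq\Omega_1\cap\Omega_2$ with

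$$g(S_1)\le\kappa^4g(S_2). \tag{4.1}$$

We work on $S_1\cup S_2$. On the remaining vertices, $A$ and all splitting matrices $M$ will be identity blocks, decoupled from the two strings.

*Step 2: the local iterations.* Put

$$A_0=\Delta_{S_1}\oplus\Delta_{S_2},\qquad \Theta=\Theta_{S_1}\oplus\Theta_{S_2},\qquad Z=[z_1,z_2],$$

where $z_i$ is $z_{S_i}$ extended by zero. The columns of $Z$ span the kernel of $A_0$. The other eigenvalues of $A_0$ lie in $[1/(8h^2),1/2]$.

Let $M$ be the identity plus the Laplacian of the $h$ rungs joining the strings. Then $I\preceq M\preceq3I$ and

$$(Z^TMZ)^{-1}=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}.$$

Processor 1 performs $t$ iterations with splitting matrix $I$, then $t$ with $M$, and then $t$ with $I$. Processor 2 performs one iteration with $I$. For the matrix $A_0$, the total correction is $Br$, where

$$B=I+\Theta P,\qquad P=P_0+tUFU,$$

$$P_0=\sum_{j=1}^{2t-1}(I-A_0)^j,\qquad U=(I-A_0)^t,\qquad F=\frac1t\sum_{j=0}^{t-1}(I-M^{-1}A_0)^jM^{-1}.$$

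Indeed, with $Q=\sum_{j<t}(I-A_0)^j$, the correction of processor 1 after the three phases is successively $Qr$, $(Q+tFU)r$, and $(UQ+tUFU+Q)r=(I+P)r$.

The positive eigenvalues of $M^{-1/2}A_0M^{-1/2}$ lie in $[1/(24h^2),1/2]$. Diagonalizing this matrix shows that $0\preceq F\preceq I$ and

$$F=Z(Z^TMZ)^{-1}Z^T+F_1,\qquad \|F_1\|\le24h^2/t\le24\kappa^2. \tag{4.2}$$

Let $W=I+tA_0$. Scalar estimates on $[0,1/2]$ give $P_0\asymp tW^{-1}$ and $\|W^2U\|\le C$. Hence $P\asymp tW^{-1}$. It follows that $B$ is nonsingular and

$$B^{-1}=P^{-1}H,\qquad H:=(P^{-1}+\Theta)^{-1}\asymp H_0:=(A_0+t^{-1}I+\Theta)^{-1}. \tag{4.3}$$

The matrix $H_0$ is block diagonal over the two strings. It is entrywise nonnegative, being the inverse of a nonsingular $M$-matrix.

*Step 3: a negative direction.* By (4.2), $PZ=tZ\bar P+tUF_1Z$, where $\bar P=(2-1/t)I+(Z^TMZ)^{-1}$. Direct calculation gives

$$\bar P^{-1}=\begin{pmatrix}a&-b\\-b&a\end{pmatrix},\qquad 0<a\le1,\qquad \tfrac1{30}\le b\le1 .$$

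Consequently,

$$tP^{-1}Z=Z\bar P^{-1}+[\xi_1,\xi_2],\qquad \xi_i=tP^{-1}U\zeta_i,\qquad \|\zeta_i\|\le C\kappa^2. \tag{4.4}$$

We need an entrywise bound on $\xi_i$. Since $tUP^{-1}U\preceq CUWU\preceq CI$, we have $\|U\xi_i\|\le C\kappa^2$. Also $\xi_i=tP_0^{-1}U(\zeta_i-FU\xi_i)$. The matrices $W$, $P_0$, and $U$ commute, so $\|tW^{1/2}P_0^{-1}U\|\le C$. Thus $\|W^{1/2}\xi_i\|\le C\kappa^2$.

Summing differences along each string, and using $h^2\le t$, we get

$$\sqrt{2h}\,\|\xi_i\|_\infty\le\|\xi_i\|+Ch\|\xi_i\|_{A_0}\le C\kappa^2 .$$

That is, $|\xi_i|\le C\kappa^2(z_1+z_2)$ entrywise. Since $H_0$ is nonnegative and block diagonal,

$$\xi_i^TH_0\xi_i\le C\kappa^4\big(g(S_1)+g(S_2)\big).$$

Put $\gamma=z_2^THz_2$. By (4.1) and (4.3), the $H$-norms of $z_1$, $\xi_1$, and $\xi_2$ are all at most $C\kappa^2\sqrt\gamma$. Therefore (4.4) gives

$$\frac t\gamma\,Z^TB^{-1}Z=\frac1\gamma(tP^{-1}Z)^THZ=\begin{pmatrix}0&-b\\0&a\end{pmatrix}+O(\kappa^2),$$

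with an absolute implied constant. At $q=(60,1)^T$, the quadratic form of the leading matrix is $a-60b\le-1$. We now fix $\kappa$ so small that $q^TZ^TB^{-1}Zq<0$.

*Step 4: an s.p.d. matrix.* Choose $\Sigma=qq^T+\tau I$, with $\tau>0$ so small that $\operatorname{tr}(\Sigma Z^TB^{-1}Z)<0$. Let $A_1$ equal $2h\Sigma^{-1}$ on the two endpoints of one rung joining the strings, and zero elsewhere. Then $A_1\succeq0$ and $Z^TA_1Z=\Sigma^{-1}$.

The matrix $A_\varepsilon=A_0+\varepsilon A_1$ is s.p.d. for $\varepsilon>0$, and $\varepsilon A_\varepsilon^{-1}\to Z\Sigma Z^T$ as $\varepsilon\to0$. Let $B_\varepsilon$ be the correction matrix of the same local iterations applied to $A_\varepsilon$. Then $B_\varepsilon\to B$, so

$$\varepsilon\operatorname{tr}\big((B_\varepsilon A_\varepsilon)^{-1}\big)\to\operatorname{tr}(\Sigma Z^TB^{-1}Z)<0 .$$

For small $\varepsilon$, the matrix $B_\varepsilon A_\varepsilon$ thus has an eigenvalue with negative real part. Hence the iteration matrix $I-B_\varepsilon A_\varepsilon$ has spectral radius greater than one.

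Finally, $\|A_\varepsilon\|_+\le1$ for small $\varepsilon$, while $\|M\|_+\le3$ and $M\succeq I$. All the splittings are therefore $4$-admissible. □

Let $\delta_*(s)$ be the least $\delta$ for which every connected graph with two cores has weights of overlap $\delta$ with the following property: Algorithm 1.1 converges for all s.p.d. matrices, all $4$-admissible splittings, all allowed sets $\Omega_\ell$, and all counts $1\le s(\ell,k)\le s$. Corollary 2.7 and Theorem 4.1 give the following.

**Corollary 4.2.** *As $s\to\infty$, $\delta_*(s)=\Theta(\sqrt s\log s)$.*

The example in Theorem 4.1 uses unequal counts and changes the splitting within the local loop. The square root is necessary without these devices, for the standard symmetric Gauss–Seidel iteration on the overlapping subproblems.

**Theorem 4.3.** *There is an absolute constant $C$ such that, for every integer $\delta\ge1$, some graph of maximum degree three with three cores has the following property. Let $\Omega_\ell$ be the set of vertices within distance $\delta$ of $V_\ell$. Let every processor perform $s$ Gauss–Seidel sweeps, alternately forward and backward, where $s\ge C\delta^2$ is even. Then, for any weights of overlap $\delta$, the iteration matrix has spectral radius greater than one for some s.p.d. matrix following the graph.*

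*Proof.* The cores are three paths with vertices $(\ell,1),\dots,(\ell,\delta+1)$. Their first vertices are joined in a triangle. Thus $\Omega_\ell$ omits exactly the last vertices of the other two paths. Define $A\succeq0$ by

$$x^TAx=\sum_{\ell=1}^3\sum_{i=1}^\delta(x_{\ell,i+1}-x_{\ell,i})^2+(x_{1,1}+x_{2,1}+x_{3,1})^2 .$$

If $x$ is supported in $\Omega_\ell$, each entry of $x$ is a signed sum of distinct linear forms among the $3\delta+1$ squared above. Hence

$$\|x\|_\infty^2\le(3\delta+1)\|x\|_A^2. \tag{4.5}$$

In particular, the local matrix $A_\ell$ on $\Omega_\ell$ is s.p.d.

A forward and backward pair of sweeps has iteration matrix $T_\ell=I-M_\ell^{-1}A_\ell$, where $M_\ell$ is symmetric and $A_\ell\preceq M_\ell\preceq CI$. Since $\mu(1-\mu)^s\le1/s$ on $[0,1]$,

$$\|T_\ell^{s/2}x\|_{A_\ell}^2\le\frac{x^TM_\ell x}s\le\frac{C\delta}s\|x\|_\infty^2 .$$

With (4.5), this gives $\|T_\ell^{s/2}\|_\infty\le C\delta/\sqrt s$.

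For an error $e$, let $Re\in\mathbb R^3$ list its values at the three last vertices. Let $H_\ell e$ be the vector that is constant on each path, agrees with $Re$ on the two paths other than $\ell$, and equals minus the sum of those two values on path $\ell$. Then $AH_\ell e=0$, and $e-H_\ell e$ is supported in $\Omega_\ell$. The error produced by processor $\ell$ is therefore $H_\ell e+T_\ell^{s/2}(e-H_\ell e)$. So the iteration matrix $T$ satisfies

$$\|T-T_\infty\|_\infty\le C\delta/\sqrt s,\qquad T_\infty=\sum_\ell E_\ell H_\ell,\qquad \|T_\infty\|_\infty\le2 .$$

We can write $T_\infty=YR$ for some matrix $Y$. At the last vertex of path $\ell$ the weight $E_\ell$ equals one, so $RY=I-\mathbf 1\mathbf 1^T$. This symmetric matrix has eigenvalues $1,1,-2$. Hence $-2$ is an eigenvalue of $T_\infty$, and $T_\infty(T_\infty-I)(T_\infty+2I)=0$.

This identity expresses $(zI-T_\infty)^{-1}$ as a fixed polynomial in $z$ and $T_\infty$, divided by $z(z-1)(z+2)$. The resolvent is thus bounded in the maximum norm by an absolute constant on the circle $|z+2|=1/2$. If $s/\delta^2$ exceeds a sufficiently large absolute constant, no matrix on the segment from $T_\infty$ to $T$ has an eigenvalue on this circle. Therefore $T$ has an eigenvalue inside it.

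By continuity, the spectral radius remains greater than one when $A$ is replaced by $A+\varepsilon I$ with $\varepsilon>0$ small. □

For Gauss–Seidel sweeps with three processors on graphs of maximum degree three, the worst-case overlap thus lies between constant multiples of $\sqrt s$ and $\sqrt s\log s$ for large $s$. We do not know whether the logarithm is needed for this particular family of splittings, nor what the optimal dependence on $p$ and $\Lambda$ is in Corollary 2.7.
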